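# Thompson Sampling Faster than Its Posterior Mean: Index Selection with Subquadratic Time per Decision

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents built on high-dimensional embeddings need a posterior sample for every decision. In dimension $d$, exact Thompson sampling and its ensemble and hypermodel approximations all spend at least $d^2$ operations per round. We show that this cost can be reduced while keeping the behavior of exact Thompson sampling. Our algorithm, IndexSelect, reproduces the entire $T$-round interaction up to total variation $\delta$, for any Gaussian prior and adaptively chosen action sets. For $T\ge d$ it uses $\tilde O(d^{\omega-1}(T+\sqrt{dT\Gamma}))$ operations, with polylogarithmic dependence on $1/\delta$. Here $\omega$ is a matrix multiplication exponent, and $\Gamma$ is an information gain, typically $\tilde O(d)$. The amortized cost is then $\tilde O(d^{1.88})$ for $T\ge d$ and $\tilde O(d^{1.38})$ for $T\ge d^2$. A second algorithm reaches $\tilde O(d^{1+\varepsilon})$ at polynomial horizons. Under the online matrix-vector conjecture, the first bound is optimal up to a factor $d^{\omega-2+o(1)}$ when $\Gamma$ is of order $d$, while the greedy rule and LinUCB need $d^{2-o(1)}$ operations per round.

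## 1 Introduction

An online decision system must learn from the consequences of its own choices. A content moderation agent, for example, decides which posts receive human review and must absorb each verdict before the next post arrives. When a foundation model supplies the features, their dimension $d$ is large, and the cost of tracking uncertainty becomes a central concern.

Thompson sampling (TS) acts greedily on a fresh posterior sample. In the linear Gaussian model, rank-one factor updates implement it in $O(d^2)$ operations per round [Gill et al., 1974]. Scalable exploration usually replaces the posterior by a surrogate. Li et al. [2024] show that HyperAgent, which updates a random $d\times M$ factor incrementally, matches the regret bound of TS when $M=\tilde O(d)$. Updating this factor still takes $dM\ge d^2$ operations, and each guarantee for TS must be proved again for the surrogate.

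There is also a reason to expect the quadratic cost to be unavoidable. Maintaining a least-squares solution to high accuracy needs $d^{2-o(1)}$ operations per observation under a standard conjecture [Jiang et al., 2023]. The posterior mean is such a solution.

We show that posterior samples are cheaper than the posterior mean. The starting point is a property of HyperAgent's update: it changes nothing at an index where the hypermodel already fits the perturbed targets. An agent can therefore absorb data by choosing indices, without applying the Kalman gain.

### 1.1 Key Contributions

**Algorithms**

- **Subquadratic Thompson sampling.** IndexSelect has the running time stated in the abstract (Theorem 1). For $T\ge d\Gamma$, the whole interaction costs $\tilde O(Td^{\omega-1})$, the usual bound for one offline solution of the normal equations. Every guarantee for TS carries over up to probability $\delta$. A variant has zero error and costs $\tilde O(d^{\omega-1/2})$ per round once $T\ge\max(d,\Gamma)$.
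- **Almost linear time at long horizons.** For every $\varepsilon>0$, the amortized cost falls to $\tilde O(d^{1+\varepsilon})$ after polynomially many rounds (Theorem 2). Reading one feature vector already costs $d$.

**Lower Bounds**

- **The dependence on the horizon is necessary.** Under the online matrix-vector conjecture, posterior sampling with $\Gamma\le d$ needs $d^{1-o(1)}(T+d\sqrt T)$ operations (Theorem 3a).
- **Sampling is easier than acting greedily.** Under the same conjecture, greedy and LinUCB decisions need $d^{2-o(1)}$ operations per round, even with two actions (Theorem 3b).

These are amortized operation counts, and the upper bounds use fast matrix multiplication. We make no claim about practical speed.

## 2 Problem formulation and IndexSelect algorithm

### 2.1 Simulating Thompson sampling

The agent is given a prior $N(\mu_0,\Sigma_0)$ on $\mathbb R^d$ with $\Sigma_0\succ0$. In round $t$ it publishes a vector $\theta_t$, receives a feature $x_t$, and observes $Y_t=\langle x_t,\theta^*\rangle+\epsilon_t$. The environment may use all published vectors and past data, but not the agent's private randomness. Define

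$$V_t=\Sigma_t^{-1}=\Sigma_0^{-1}+\sum_{s\le t}x_sx_s^\top,\qquad \mu_t=\Sigma_t\Big(V_0\mu_0+\sum_{s\le t}x_sY_s\Big).$$

TS draws $\theta_t\sim N(\mu_{t-1},\beta_t^2\Sigma_{t-1})$ afresh in each round, for a given sequence $\beta_t\ge1$. This includes Bayesian TS [Russo and Van Roy, 2014] and its inflated versions [Agrawal and Goyal, 2013].

**Example 1** (Contextual bandits). *The environment offers an action set $\mathcal A_t$, the agent plays $A_t\in\arg\max_{a\in\mathcal A_t}\langle\phi(a),\theta_t\rangle$, and $x_t=\phi(A_t)$. Our algorithms make the same single maximization as TS, and we do not charge for it.*

**Definition 1** (Simulation). *An algorithm is a $\delta$-simulation if, for every prior and environment, the law of the whole interaction is within total variation $\delta$ of its law under TS.*

The next assumption is needed only for running times.

**Assumption 1.** *Given $\theta^*$ and the public history up to and including $x_t$, the noise $\epsilon_t$ is $1$-sub-Gaussian.*

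We measure the information in a run by

$$\Gamma=1+\|\theta^*-\mu_0\|_{V_0}^2+\log\frac{\det V_T}{\det V_0}.$$

For the prior $N(0,I)$ and $\|x_t\|,\|\theta^*\|\le1$, we have $\Gamma\le2+d\log(1+T/d)$. The algorithms do not need to know $\Gamma$.

Real arithmetic, square roots, comparisons and standard normal draws have unit cost. Fix $\omega\in(2,3]$ such that $d\times d$ matrices can be multiplied in $O(d^\omega)$ operations. One may take $\omega=2.373$ (see Le Gall and Urrutia [2018]). Positive definite inverses and Cholesky factors have the same cost, by block recursion [Bunch and Hopcroft, 1974].

Throughout, $\Lambda=\lceil C\log(2dT/\delta)\rceil$ for a large absolute constant $C$, and $\tilde O$ hides powers of $\Lambda$.

### 2.2 Hypermodels and index selection

A linear hypermodel maps an index $\zeta$ to $\mathbf A\zeta$ [Dwaracherla et al., 2020]. Suppose new features arrive as the rows of $X$, with perturbations as the rows of $\mathbf Z$. Put $\Sigma'=(\Sigma^{-1}+X^\top X)^{-1}$. The update of Li et al. [2024, Proposition 1] is

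$$\mathbf A'=\Sigma'(\Sigma^{-1}\mathbf A+X^\top\mathbf Z)=\mathbf A-\Sigma'X^\top\mathbf R,\qquad \mathbf R=X\mathbf A-\mathbf Z.\tag{1}$$

The expensive factor $\Sigma'X^\top$ disappears on the kernel of $\mathbf R$.

**Lemma 1** (Index selection). *Fix $X\in\mathbb R^{j\times d}$. Let $\mathbf A$ have $m+j$ independent $N(0,\Sigma)$ columns, and let $\mathbf Z$ be an independent standard Gaussian $j\times(m+j)$ matrix. Let $\mathbf Q$ be a function of $\mathbf R$ with $m$ orthonormal columns and $\mathbf R\mathbf Q=0$. Then $\mathbf A\mathbf Q$ has $m$ independent $N(0,\Sigma')$ columns.*

*Proof.* The columns of $\mathbf A'$ are independent centered Gaussians with covariance $\Sigma'(\Sigma^{-1}+X^\top X)\Sigma'=\Sigma'$. Corresponding columns of $\mathbf A'$ and $\mathbf R$ have cross-covariance $\Sigma'(X^\top-X^\top)=0$. Hence $\mathbf A'$ is independent of $\mathbf R$, and so of $\mathbf Q$. By (1), $\mathbf A\mathbf Q=\mathbf A'\mathbf Q$. Rotational invariance gives the claim. □

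Each observation thus costs one index dimension. Applying the lemma on dyadic time scales gives our main data structure.

**Definition 2** (Stream). *Let $n$ be the largest power of two with $n\le d$. A stream is opened with a precision matrix $W\succ0$ and lasts $n$ ticks. At each tick it emits a vector whose law, given everything its caller has seen, is $N(0,W^{-1})$. It then reads a row $x$ and sets $W\leftarrow W+xx^\top$.*

To take a sample, the caller supplies a zero row. To insert a row, it discards the emitted vector.

**Proposition 1.** *A stream in dimension $d$ or $d+1$ can be implemented exactly, against an adaptive caller, with $\tilde O(d^\omega)$ operations in total.*

The proof is in Appendix A.

### 2.3 Integration of rewards

Streams give centered samples. We must add the posterior mean without computing it.

Suppose the mean $w=\mu_a$ was last computed after $a$ observations, and there are now $t$. Split each later residual as $Y_s-\langle x_s,w\rangle=c_s+p_s$. Then

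$$\mu_t=w+\Sigma_t(g+h),\qquad g=\sum_{a<s\le t}c_sx_s,\qquad h=\sum_{a<s\le t}p_sx_s.\tag{2}$$

We add $\Sigma_tg$ by rejection sampling, at a cost governed by $D=g^\top\Sigma_tg$.

To add $\Sigma_th$, open a stream with precision $\operatorname{diag}(V_a,1)$ and insert the rows $(x_s,-p_s)$. Completing the square shows that its samples $(\xi,\tau)$ satisfy

$$\tau\sim N(0,1/\rho),\qquad \xi\mid\tau\sim N(\tau\Sigma_th,\Sigma_t),\qquad \rho=1+\sum_{a<s\le t}p_s^2-h^\top\Sigma_th.\tag{3}$$

A suitable unit index over about $\rho$ samples then has the required mean.

---

**Algorithm 1** IndexSelect

**Require:** Prior, horizon $T$, accuracy $\delta$, clipping level $B$. Begin with a refit.

**Refit:** With the $a$ observations so far, compute $V_a$, $w=\mu_a$ and a Cholesky factor of $\Sigma_a$. Set $g=0$. Open new streams $\mathcal S_0$ and $\mathcal S_1$ with precisions $V_a$ and $\operatorname{diag}(V_a,1)$.

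**Round $t$:**

1. Publish $\theta_t=\mathrm{Draw}(\beta_t)$ and receive $x_t$.
2. Privately compute $\theta_t'=\mathrm{Draw}(1)$, then observe $Y_t$.
3. Let $c_t$ be $Y_t-\langle x_t,\theta'_t\rangle$ clipped to $[-B,B]$. Set $p_t=Y_t-\langle x_t,w\rangle-c_t$.
4. Add $c_tx_t$ to $g$. Insert $x_t$ into $\mathcal S_0$ and $(x_t,-p_t)$ into $\mathcal S_1$. If a stream has no tick left, refit instead.

---

**Algorithm 2** Draw$(\beta)$, with $b=\sqrt2/\beta$

1. **Shift.** Take samples $(\xi_i,\tau_i)$ from $\mathcal S_1$ until there are at least two and $\sum_i\tau_i^2\ge2$. Writing $\boldsymbol\tau=(\tau_i)_i$, set
$$\zeta=\frac{b\,\boldsymbol\tau}{\|\boldsymbol\tau\|^2}+\sqrt{1-\frac{b^2}{\|\boldsymbol\tau\|^2}}\;\frac{(-\tau_2,\tau_1,0,\dots,0)}{\sqrt{\tau_1^2+\tau_2^2}},\qquad \xi'=\sum_i\zeta_i\xi_i.$$
2. **Probe.** Let $\hat D$ be the maximum of $\langle g,\xi\rangle^2$ over $3\Lambda$ samples $\xi$ from $\mathcal S_0$. Let $k$ be the least integer greater than $16\Lambda\hat D$.
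3. **Tilt.** Take further samples $\xi$ from $\mathcal S_0$. Accept each if a fresh standard exponential variable $E$ satisfies $E\ge1-b\langle g,\xi\rangle/\sqrt k$. Let $\xi''$ be the sum of the first $k$ accepted vectors, divided by $\sqrt k$.
4. Return $w+(\xi'+\xi'')/b$.

If a stream runs out, abandon these steps, refit, and return a fresh sample computed from the new mean and Cholesky factor.

---

## 3 Theoretical analysis

### 3.1 Accuracy and running time

The *demand* of a draw is the number of ticks it would use if the streams never ran out.

**Lemma 2** (One draw). *Condition on the past of Algorithm 1, with $t$ observations recorded. The output of $\mathrm{Draw}(\beta)$ is within total variation $(d+1)e^{-\Lambda}$ of $N(\mu_t,\beta^2\Sigma_t)$, and is exact if $g=0$. Its demand is $O(\Lambda^2(\rho+D))$, except with probability $O(\Lambda e^{-\Lambda})$.*

The next lemma bounds $\rho+D$ by the information received since the last refit. Define

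$$\ell_s=x_s^\top\Sigma_{s-1}x_s,\qquad \Delta_s=\langle x_s,\theta^*-\mu_{s-1}\rangle,\qquad \kappa_s=\log(1+\ell_s)+\frac{\Delta_s^2}{\Lambda(1+\ell_s)}.$$

**Lemma 3** (Information controls demand). *Let Assumption 1 hold and $B=\sqrt{2\Lambda}$. Except with probability $O(dTe^{-\Lambda})$, we have $\sum_{s\le T}\kappa_s\le9\Gamma$, and at every draw*

$$\rho+D\le49\Lambda\Big(1+\sum_{a<s\le t}\kappa_s\Big).$$

*For $B=0$, the displayed bound holds with $\kappa_s+1$ in place of $\kappa_s$.*

The proofs are in Appendices B and C.

**Remark 1.** *Both parts of the split are needed. Shifting alone pays for the noise in every observation, however uninformative. Tilting alone pays about $K$ when the precision in one direction grows $K$-fold, although the information gained is only of order $\log K$. The private sample $\theta_t'$ separates signal from noise well enough to avoid both costs.*

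**Theorem 1** (Subquadratic Thompson sampling).

*(a) With $B=\sqrt{2\Lambda}$, IndexSelect is a $\delta$-simulation. Under Assumption 1, with probability at least $1-\delta$, its total number of operations is*

$$\tilde O\Big(d^{\omega-1}\big(d+T+\sqrt{dT\Gamma}\big)\Big).$$

*(b) With $B=0$, it is a $0$-simulation, and the same time bound holds with $\Gamma+T$ in place of $\Gamma$.*

*Proof.* Couple the algorithm with TS until their published vectors first differ. The distance between the two interactions is at most the sum, over rounds, of the expected conditional distances. By Lemma 2 this is at most $T(d+1)e^{-\Lambda}\le\delta$. It is zero when $B=0$, because then $g=0$.

For the running time, assume the event of Lemma 3 and the demand bound at all $2T$ draws. Together they have probability at least $1-\delta$.

Let the refits occur after $0=a_0\le a_1\le\dots\le a_N$ observations. A round causes at most three refits, so $N\le3T$. Put

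$$m_j=a_j-a_{j-1}+1,\qquad K_j=\sum_{a_{j-1}<s\le a_j}\kappa_s.$$

Then $\sum_jm_j\le4T$ and $\sum_jK_j\le9\Gamma$.

Refit $j$ happens because at most $2m_j$ draws and $m_j$ insertions demand more than $n>d/2$ ticks. Hence $d\le C'\Lambda^3m_j(1+K_j)$ for an absolute constant $C'$. One of $m_j$ and $m_jK_j$ is therefore at least $d/(2C'\Lambda^3)$. Cauchy–Schwarz gives $\sum_j\sqrt{m_jK_j}\le6\sqrt{T\Gamma}$, so

$$N=O\Big(\Lambda^3T/d+\sqrt{\Lambda^3T\Gamma/d}\Big).$$

Each refit adds at most $d+1$ rows to the precision matrix. Together with its streams, it costs $\tilde O(d^\omega)$ by Proposition 1. All other work is $O(d)$ per tick and per round. This proves (a). For (b), replace $\kappa_s$ by $\kappa_s+1$. □

At long horizons, most blocks of rounds barely change the posterior, and much larger batches can be used.

**Theorem 2** (Almost linear time). *For every $\varepsilon>0$ there are a constant $C_\varepsilon$ and a $\delta$-simulation that, under Assumption 1, uses $\tilde O(Td^{1+\varepsilon}+d^{C_\varepsilon}\Gamma^2)$ operations with probability at least $1-\delta$.*

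The proof is in Appendix D.

**Remark 2.** *No separate regret analysis is needed. The probability of any event changes by at most $\delta$. If mean rewards lie in $[-1,1]$, expected regret differs from that of TS by at most $2T\delta$ on every instance.*

### 3.2 Lower bounds

In the online matrix-vector problem (OMv), an algorithm receives $H\in\{0,1\}^{m\times m}$ and then $m$ Boolean vectors. It must output each Boolean product before seeing the next vector. The OMv conjecture says that, for every $\varepsilon>0$, this cannot be done in $O(m^{3-\varepsilon})$ time with error probability at most $1/3$ [Henzinger et al., 2015].

Henzinger et al. show that the conjecture implies the same hardness for OuMv, where $m$ Boolean pairs $(p,q)$ arrive online and one must decide whether $p^\top Hq>0$. The conjecture is usually stated for the word RAM. We assume it in the arithmetic model of Section 2.1.

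**Theorem 3** (Lower bounds). *Fix $\varepsilon>0$ and $\nu\ge1$. Let $T=\lceil d^\nu\rceil$ and $\delta=T^{-2}$. Under the OMv conjecture, neither of the following exists for arbitrary priors and environments satisfying Assumption 1.*

*(a) A $\delta$-simulation with $\beta_t=1$ that, on environments with $\Gamma\le d$, uses $O(d^{2-\varepsilon}\sqrt T)$ operations with probability at least $1-\delta$.*

*(b) An algorithm that, on environments with $\Gamma\le2$ and at most two actions per round, with probability at least $1-\delta$, always plays a maximizer of $\langle\phi(a),\mu_{t-1}\rangle$ and uses $O(Td^{2-\varepsilon})$ operations. The same holds for LinUCB with any confidence width.*

The proof is in Appendix E. Table 1 collects the bounds.

| Method | Distance from TS | Horizon | Operations per round |
|---|---|---|---|
| Rank-one factor updates | $0$ | any | $O(d^2)$ |
| HyperAgent or ensembles, $M\ge d$ | regret bound only | any | $\Omega(dM)$ |
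| Theorem 1(b) | $0$ | $T\ge d$ | $\tilde O(d^{1.88})$ |
| Theorem 1(a) | $\delta$ | $T\ge d^2$ | $\tilde O(d^{1.38})$ |
| Theorem 2 | $\delta$ | $T\ge d^{C_\varepsilon+2}$ | $\tilde O(d^{1+\varepsilon})$ |
| Any sampler, under OMv | $T^{-2}$ | $T=d^\nu$ | $\Omega(d+d^{2-o(1)}/\sqrt T)$ |
| Greedy or LinUCB, under OMv | not applicable | $T=d^\nu$ | $d^{2-o(1)}$ |

Table 1: Amortized cost when $\Gamma=\tilde O(d)$, with $\omega=2.373$.

**Remark 3.** *For $\Gamma$ of order $d$, Theorems 1 and 3(a) differ by $d^{\omega-2+o(1)}$. They match up to $d^{o(1)}$ if the matrix multiplication exponent is $2$. Part (a) concerns algorithms that output $\theta_t$, as TS does when it calls a maximization oracle. Part (b) concerns exact decisions and does not rule out fast approximations of LinUCB. Both parts use correlated priors.*

## 4 Related works

**Scalable Exploration.** Ensemble sampling [Lu and Van Roy, 2017] and HyperAgent [Li et al., 2024, 2025] approximate TS through persistent perturbations. Janz et al. [2026] obtain the TS regret bound with $O(d\log T)$ members and show that $d/2$ members can fail. Hwang and Oh [2026] reduce the size to roughly $d\log d+d\log\log T$. These sizes leave the update at least quadratic. Sketched TS is faster, but its regret depends on the discarded spectrum [Kuzborskij et al., 2019]. The online sampler of Lee et al. [2019] handles non-Gaussian posteriors under concentration assumptions, at a cost polynomial in $d$ and the inverse error.

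**Dynamic Regression.** The closest computational work is Jiang et al. [2023]. They maintain a constant-accuracy least-squares solution in $\tilde O(d)$ amortized time at long horizons, and prove that high accuracy is OMv-hard. Theorem 3(b) adapts that hardness to bandit decisions. Theorem 3(a) uses their idea of iterative refinement in an OMv reduction. Our upper bounds show that their high-accuracy barrier does not extend to sampling.

**Gaussian Simulation.** Equation (1) is sampling by perturbation [Papandreou and Yuille, 2010], and Lemma 1 rests on the classical independence of Gaussian regression residuals. Ensemble transform filters also update in index space, though they are approximate at finite size [Bishop et al., 2001]. Choosing data-dependent weights to obtain an exact law goes back to Stein [1945], and appending labels as an extra coordinate is standard in least squares. We also use dyadic batching [Bentley and Saxe, 1980], occasional refreshing of a stale posterior [Chopin, 2002], random probes of uncertainty [Ash et al., 2022], and squeeze tests in rejection sampling [Devroye, 1986].

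## 5 Conclusion and future directions

Linear Thompson sampling can be simulated in subquadratic time per decision, and in almost linear time at long horizons. Under OMv, it is polynomially cheaper than acting on its own posterior mean. Three questions remain open.

- *The remaining gap.* Can the factor $d^{\omega-2}$ be removed for $d\le T\le d^2$?
- *Numerical implementation.* We have not analyzed finite precision or measured the benefit of batching on accelerators.
- *Non-conjugate models.* Lemma 1 uses Gaussian rotational invariance. Is there a comparable operation for logistic rewards or trainable features?

## Appendix

### A Streams: proof of Proposition 1

For a power of two $j$, let $m(j)=j(1+\frac12\log_2j)$. Then $m(1)=1$ and $m(j)=2m(j/2)+j/2$.

Factor $W^{-1}$ and generate $m(n)$ independent $N(0,W^{-1})$ columns. This costs $\tilde O(d^\omega)$. Call $\mathrm{Serve}(\mathbf A,n)$ on the resulting matrix, where $\mathrm{Serve}(\mathbf A,j)$ is defined as follows.

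- If $j=1$, emit the single column and read one row.
- Otherwise, write $\mathbf A=[\mathbf A_1\ \mathbf A_2]$, where $\mathbf A_1$ has $m(j/2)$ columns. Run $\mathrm{Serve}(\mathbf A_1,j/2)$ and collect the rows it reads in $X$. Apply Lemma 1 to $\mathbf A_2$ and $X$ with a fresh $\mathbf Z$. Then run $\mathrm{Serve}(\mathbf A_2\mathbf Q,j/2)$.

**Correctness.** Fix the caller's randomness. We claim that if the input columns are independent $N(0,W^{-1})$, then every emitted vector has the law required by Definition 2. This is clear for $j=1$.

For $j>1$, induction handles the first half. Its transcript depends only on $\mathbf A_1$ and the perturbations drawn inside that call, so it is independent of $\mathbf A_2$. Condition on this transcript. Then $X$ is fixed, and Lemma 1 shows that $\mathbf A_2\mathbf Q$ has independent $N(0,(W+X^\top X)^{-1})$ columns. Induction handles the second half.

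**Cost.** Write $\mathbf R=[\mathbf R_1\ \mathbf R_2]$ with $\mathbf R_1$ square. The columns are independent nondegenerate Gaussians, so $\mathbf R_1$ is almost surely invertible. Set

$$\mathbf K=\begin{pmatrix}-(\mathbf R_1^\top\mathbf R_1)^{-1}\mathbf R_1^\top\mathbf R_2\\ I\end{pmatrix},\qquad LL^\top=\mathbf K^\top\mathbf K,\qquad \mathbf Q=\mathbf KL^{-\top}.$$

Then $\mathbf R\mathbf Q=0$ and $\mathbf Q^\top\mathbf Q=I$. Forming $\mathbf R$, $\mathbf Q$ and $\mathbf A_2\mathbf Q$ takes $O(\lceil d/m(j)\rceil m(j)^\omega)=\tilde O(dj^{\omega-1})$ operations. There are $n/j$ calls of size $j$ and $O(\Lambda)$ sizes. The total is $\tilde O(d^\omega)$. □

From now on we may treat streams as ideal sources of fresh samples.

### B One draw: proof of Lemma 2

**Lemma 4** (Probes). *Fix $v$, and let $\hat D(v)$ be the maximum of $\langle v,\xi\rangle^2$ over $3\Lambda$ independent samples $\xi\sim N(0,\Sigma)$. Then*

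$$\mathbb P\big(\hat D(v)<v^\top\Sigma v\big)\le e^{-\Lambda},\qquad \mathbb P\big(\hat D(v)>2\Lambda v^\top\Sigma v\big)\le6\Lambda e^{-\Lambda}.$$

*Proof.* For a standard normal $G$, we have $\mathbb P(|G|<1)^3<e^{-1}$ and $\mathbb P(G^2>2\Lambda)\le2e^{-\Lambda}$. □

**Lemma 5** (Rejection). *Suppose $\pi=N(\Sigma v,\Sigma)$ has density proportional to $e^\psi$ with respect to $\pi_0$, where $\psi\le\langle v,\cdot\rangle$ and $v^\top\Sigma v\le1/(8\Lambda)$. Accept $\xi\sim\pi_0$ when an independent standard exponential $E$ satisfies $E\ge1-\psi(\xi)$. The accepted law is within total variation $e^{-\Lambda}$ of $\pi$.*

*Proof.* The accepted law is proportional to $\min(1,e^{1-\psi})\pi$. It dominates $\pi$ on $\{\psi\le1\}$, so the distance is at most $\pi(\langle v,\xi\rangle>1)$. Under $\pi$, $\langle v,\xi\rangle\sim N(\sigma^2,\sigma^2)$ with $\sigma^2=v^\top\Sigma v\le1/2$. The tail probability is at most $e^{-1/(8\sigma^2)}\le e^{-\Lambda}$. □

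*Proof of Lemma 2.* Condition on the $\tau_i$, on $\hat D$, and on the pattern of acceptances. These determine whether the draw is abandoned. An abandoned draw is exact.

Suppose the draw completes, so that $k\le d$. Since $\|\zeta\|=1$ and $\langle\boldsymbol\tau,\zeta\rangle=b$, equation (3) gives $\xi'\sim N(b\Sigma_th,\Sigma_t)$. The accepted proposals are independent of one another and of $\xi'$.

If $\hat D\ge D$, then $v=bg/\sqrt k$ satisfies $v^\top\Sigma_tv\le1/(8\Lambda)$. Lemma 5, with $\psi=\langle v,\cdot\rangle$, shows that $\xi''$ is within $ke^{-\Lambda}$ of $N(b\Sigma_tg,\Sigma_t)$. By (2) and $2/b^2=\beta^2$, the output is within $de^{-\Lambda}$ of its target. The event $\hat D<D$ adds at most $e^{-\Lambda}$. If $g=0$, acceptance is independent of the proposal and there is no error.

For the demand, each $\tau_i^2$ exceeds $1/\rho$ with probability greater than $0.3$. Each proposal is accepted with probability at least $1/(2e)$. Chernoff bounds show that the shift uses $O(\rho+\Lambda)$ ticks and the tilt $O(k+\Lambda)$, each except with probability $e^{-\Lambda}$. Lemma 4 gives $k\le1+32\Lambda^2D$, except with probability $6\Lambda e^{-\Lambda}$. Since $\rho\ge1$, the claim follows. □

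### C Information controls demand: proof of Lemma 3

Fix $a\le t$. Let $X$ have rows $x_s$ for $a<s\le t$, and let unmarked sums run over this range. Put $P=I-X\Sigma_tX^\top$, so that $0\preceq P\preceq I$. For any label vector $v$, define

$$\hat v_s=x_s^\top\Sigma_{s-1}\sum_{a<i<s}x_iv_i.$$

We use the innovation identity of recursive least squares:

$$v^\top Pv=\min_\theta\big\{\|\theta\|_{V_a}^2+\|v-X\theta\|^2\big\}=\sum_s\frac{(v_s-\hat v_s)^2}{1+\ell_s}.\tag{4}$$

The second equality holds because adding row $s$ raises the minimum by the $s$-th summand. Write $\iota_s=\log(1+\ell_s)\ge\ell_s/(1+\ell_s)$, and note that $\sum_{s\le T}\iota_s=\log(\det V_T/\det V_0)$.

**Concentration.** For a predictable sequence $u_s$, Ville's inequality shows that, except with probability $e^{-\Lambda}$, for all $t$,

$$\sum_s\frac{2u_s\epsilon_s}{1+\ell_s}\le\frac12\sum_s\frac{u_s^2}{1+\ell_s}+4\Lambda.\tag{5}$$

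Here the supermartingale is $\exp\sum_s(\lambda_s\epsilon_s-\lambda_s^2/2)$ with $\lambda_s=u_s/(2+2\ell_s)$.

Assume (5) for $u=\hat\epsilon$ at every deterministic starting point $a$, and for $u=-\Delta$ at $a=0$. Assume also that, for every $s$,

$$\epsilon_s^2\le2\Lambda,\qquad \langle x_s,\theta'_s-\mu_{s-1}\rangle^2\le2\Lambda\ell_s.$$

By Lemma 2 and a union bound, these events fail with probability $O(dTe^{-\Lambda})$. For each such $u$, expanding the square gives

$$\sum_s\Big[\epsilon_s^2-\frac{(\epsilon_s-u_s)^2}{1+\ell_s}\Big]+\frac12\sum_s\frac{u_s^2}{1+\ell_s}\le2\Lambda\sum_s\iota_s+4\Lambda.\tag{6}$$

**Total information.** Let $r_s=Y_s-\langle x_s,\mu_a\rangle$. Then $r_s-\hat r_s=\Delta_s+\epsilon_s$. Put $\Phi_t=\|\theta^*-\mu_t\|_{V_t}^2$.

Take $a=0$ and $v=r$ in (4). At $\theta=\theta^*-\mu_0$, the objective equals $\Phi_0+\sum_s\epsilon_s^2$ and exceeds its minimum by $\Phi_t$. Thus the first sum in (6), for $u=-\Delta$, equals $\Phi_t-\Phi_0$. We obtain

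$$\Phi_t+\frac12\sum_{s\le t}\frac{\Delta_s^2}{1+\ell_s}\le4\Lambda\Gamma.\tag{7}$$

Hence $\sum_{s\le T}\kappa_s\le9\Gamma$. Inequality (7) uses only the noise events, so it holds for any agent.

**Between refits.** For $z\in\mathbb R^{t-a}$, define

$$J(z)=(r-z)^\top P(r-z)+z^\top(I-P)z.$$

The definitions of $\rho$ and $D$ give $\rho+D=1+J(c)$. Moreover, $J(c)\le2J(\epsilon)+2\|c-\epsilon\|^2$.

The innovations of $r-\epsilon$ are $\Delta_s+\hat\epsilon_s$. For $u=\hat\epsilon$, the first sum in (6) equals $\epsilon^\top(I-P)\epsilon\ge0$. So (4) and (6) give

$$J(\epsilon)\le2\sum_s\frac{\Delta_s^2}{1+\ell_s}+8\Lambda\sum_s\iota_s+16\Lambda.$$

Clipping is $1$-Lipschitz and fixes $\epsilon_s$. Therefore $|c_s-\epsilon_s|\le\min(2B,\,|\Delta_s|+B\sqrt{\ell_s})$. Using the first bound when $\ell_s>1$ and the second otherwise,

$$(c_s-\epsilon_s)^2\le\frac{4\Delta_s^2}{1+\ell_s}+16\Lambda\iota_s.$$

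Together these give $J(c)\le48\Lambda(1+\sum_s\kappa_s)$, as required.

If $B=0$, then $c=0$. By (4), $J(0)=\sum_s(\Delta_s+\epsilon_s)^2/(1+\ell_s)\le4\Lambda\sum_s(\kappa_s+1)$. □

### D Almost linear time: proof of Theorem 2

We use the following result of Lotti and Romani [1983]. For every $\varepsilon>0$ there is an integer $k\ge2$ such that, with $N=d^k$, a $d\times d$ matrix and a $d\times N$ matrix can be multiplied in $O(Nd^{1+\varepsilon})$ operations. The exponent is unchanged when the three dimensions are permuted (see Le Gall and Urrutia [2018]).

**Algorithm.** Divide time into blocks of $N$ rounds. At the start of a block, with $a$ observations recorded, compute $V_a$, $w=\mu_a$ and a factor of $\Sigma_a$. Generate $O(\Lambda N)$ independent samples from $N(0,\Sigma_a)$. This costs $O(\Lambda Nd^{1+\varepsilon})$. Each sample is used at most once.

Let $X$ hold the features seen so far in the block. Put $r_s=Y_s-\langle x_s,w\rangle$ and maintain $g=X^\top r$. Probe each $x_s$ on arrival, and probe $g$ in every round, as in Lemma 4. Call a round *calm* if

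$$\hat D(g)+\sum_s\hat D(x_s)\le\eta:=\frac1{8\Lambda N}.$$

In a calm round with inflation $\beta$, try up to $20\Lambda$ proposals $\xi$. For each, draw a standard exponential $E$ and put $U=E-1+\langle g,\xi\rangle/\beta$.

- If $U<0$, reject.
- If $U>1/N$, accept.
- Otherwise, compute $\|X\xi\|^2$ and accept if $U\ge\frac12\|X\xi\|^2$.

Publish $w+\beta\xi$ for the first accepted proposal. If none is accepted, or the round is not calm, compute the posterior and sample it directly in $O(Nd^2)$ operations.

**Accuracy.** All probes satisfy both bounds of Lemma 4, except with probability $O(T\Lambda e^{-\Lambda})$. Consider a calm round in which the probes so far satisfy them.

The target law of $\xi$ is $N(\Sigma_tg/\beta,\Sigma_t)$. Its density relative to the proposal is proportional to $e^\psi$, where $\psi(\xi)=\langle g,\xi\rangle/\beta-\frac12\|X\xi\|^2$. Since $g^\top\Sigma_tg\le\eta$, Lemma 5 applies.

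Our test differs from the test in that lemma only if $\frac12\|X\xi\|^2>1/N$. Except with probability $2Te^{-\Lambda}$, a fresh proposal satisfies

$$\|X\xi\|^2\le2\Lambda\sum_sx_s^\top\Sigma_ax_s\le1/(4N).$$

Summing the errors over proposals and rounds gives distance $O(T^2\Lambda e^{-\Lambda})\le\delta$.

**Cost.** Each proposal is accepted with probability at least $e^{-2}/2$, so all $20\Lambda$ fail with probability at most $e^{-\Lambda}$. The third case of the test has conditional probability at most $1/N$ and costs $O(Nd)$. By a Chernoff bound, calm rounds cost $\tilde O((T+N)d)$ in total.

For a round that is not calm, let $L=\sum_sx_s^\top\Sigma_ax_s$. The upper probe bounds give $2\Lambda(g^\top\Sigma_ag+L)>\eta$. If $L\le1$, then (7) and $\epsilon_s^2\le2\Lambda$ give

$$g^\top\Sigma_ag\le L\|r\|^2\le L(4\Lambda N+2L\Phi_a)\le12\Lambda N\Gamma L.$$

In either case, $L\ge1/(208\Lambda^3N^2\Gamma)$. The block increases $\log\det V$ by at least $\log(1+L)$. So at most $O(\Lambda^3N^2\Gamma^2)$ blocks contain such a round, and each costs $O(N^2d^2)$. The theorem follows with $C_\varepsilon=4k+2$. □

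### E Lower bounds: proof of Theorem 3

#### E.1 Posterior sampling

For $\nu\ge2$, writing the outputs already costs $Td\ge d^2\sqrt T$. Assume $\nu<2$, and let $H$ be an OMv matrix of large size $m$. Set

$$d=3m,\qquad C_0=10^5,\qquad K=\big\lfloor\sqrt{T/(3C_0)}\big\rfloor,\qquad R=\sqrt{m/K}.$$

Both $K$ and $R$ are $m^{\Omega(1)}$.

Write $\theta=(u,v,z)$ in blocks of size $m$. Under the prior, $u$, $z$ and $m(v-Hu)$ are independent standard Gaussian vectors. Forming its covariance takes one matrix product. Let $\theta^*=(0,0,z^*)$, where the first $K$ coordinates of $z^*$ equal $R$ and the others vanish. The noise is standard Gaussian, and singleton action sets force the features.

No feature will involve $v$. Thus under every posterior, $v-Hu$ has law $N(0,m^{-2}I)$. We first analyze the reduction with exact TS.

**One approximate product.** A run has at most $K$ steps. Step $j$ receives a vector $b_j$. Let $N(\bar u,S)$ be the current posterior of $u$, and put $\vartheta=b_j^\top S^{-1}b_j$. Stop the run if $\vartheta>1/2$. Otherwise set

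$$\alpha^2=\frac2{1-\vartheta}\le4,\qquad f=\pm\alpha S^{-1}b_j,$$

choosing the sign so that $\langle f,\bar u\rangle\le0$.

Play $C_0K$ rounds with zero feature, one round with feature $(f,0,\mathbf e_j)$, and another $C_0K$ rounds with zero feature. Stop the run if the noise $\epsilon$ in the middle round has $|\epsilon|>R/2$. All steps fit into $T$ rounds, and unused rounds have zero features.

The coordinate $z_j$ has not been observed before. For the posterior of $u$, the middle observation therefore has noise variance $2$ and predictive variance $2+f^\top Sf=\alpha^2$. Hence

$$S'=S-b_jb_j^\top,\qquad \bar u'=\bar u+\chi b_j,\qquad |\chi|=\frac{R+\epsilon-\langle f,\bar u\rangle}{\alpha}\ge\frac R4.$$

The reduction knows $\chi$. It can apply $S^{-1}=I+\frac12\sum_{i<j}f_if_i^\top$ in $O(Km)$ operations. Also, $\Gamma\le1+m+K\log4\le d$ on every run.

Subtract the average of the first $C_0K$ samples from the average of the last $C_0K$, and divide by $\chi$. Call the first two blocks $\hat u_j$ and $\hat v_j$. Given the past before the step and $\epsilon$, the error $e_j=b_j-\hat u_j$ is a centered Gaussian with covariance

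$$\frac{S+S'}{C_0K\chi^2}\preceq\sigma^2I,\qquad \sigma^2=\frac{32}{C_0m}.$$

Each coordinate of $\hat v_j-H\hat u_j$ is a centered Gaussian with variance at most $\sigma^2/m^2$.

**Refinement.** Maintain an orthonormal basis for the OMv vectors already answered in this run, together with the exact products of $H$ with that basis. Given a new vector $o$, compute its component $o^\perp$ orthogonal to the basis. If $o^\perp=0$, the product is already determined.

Otherwise take $L=\lceil2\log_2m\rceil$ steps, with inputs $b^{(1)}=o^\perp/(4\|o^\perp\|)$ and $b^{(i+1)}=2e^{(i)}$. Then

$$b^{(1)}=\sum_{i=1}^L2^{1-i}\hat u^{(i)}+2^{1-L}e^{(L)}.\tag{8}$$

Let $\mathbf E$ be the $m\times K$ matrix of all errors in the run, with zero columns for steps not completed. For fixed unit vectors $y$ and $y'$, successive conditioning shows that $y^\top\mathbf Ey'$ is $\sigma$-sub-Gaussian. Two $1/4$-nets, each of size at most $9^m$, give

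$$\mathbb P(\|\mathbf E\|>1/8)\le81^me^{-1/(512\sigma^2)}\le e^{-m}.$$

The first inputs for different OMv vectors are orthogonal and have norm $1/4$. Every other input is twice a column of $\mathbf E$. When $\|\mathbf E\|\le1/8$, the matrix of all inputs therefore has norm at most $1/2$. It follows that $S\succeq\frac34I$ and $\vartheta\le1/3$ throughout.

Except with probability $e^{-m^{\Omega(1)}}$, the run never stops and $\|\hat v_j-H\hat u_j\|_\infty\le1/m$ for all $j$. By (8), the vector

$$4\|o^\perp\|\sum_{i=1}^L2^{1-i}\hat v^{(i)}$$

approximates $Ho^\perp$ entrywise to $O(m^{-1/2})$. Adding the known part and rounding recovers the integer vector $Ho$ exactly. This also gives the exact product for the new basis vector.

**Cost.** A run answers $\lfloor K/L\rfloor$ vectors, with overhead $\tilde O(Td+m^2)$. Thus $\tilde O(m/\sqrt T)$ runs suffice. Now replace TS by the hypothetical simulation, and abort any run that exceeds its time bound. This adds at most $2\delta$ to the failure probability of each run. The total failure probability is $o(1)$, and the total cost is

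$$\tilde O\big(m^{3-\varepsilon}+m^{2+\nu/2}+m^{3-\nu/2}+m^{2.373}\big).$$

This contradicts the OMv conjecture. □

#### E.2 Greedy and LinUCB decisions

Let $H\in\{0,1\}^{m\times m}$ and $d=2m+1$. Under the prior on $(u,v,z)\in\mathbb R^m\times\mathbb R^m\times\mathbb R$, let $u$, $v-Hu$ and $z-1$ be independent standard Gaussians. Then $\|\Sigma_0\|\le d^2$. Take $\theta^*=\mu_0=(0,0,1)$, independent random signs as noise, and $F=(dT)^5$.

There are two kinds of rounds.

- To *insert* a Boolean vector $q$, offer only the feature $F^{-1}(q,0,0)$.
- To *test* a Boolean vector $p$ against an integer $j$ with $|j|\le Tm^2$, offer $\pm F^{-2}y$, where $y=(0,p,-(j+\frac12)/F)$.

The two test actions have equal confidence widths, so LinUCB agrees with the greedy rule. Also, $\Gamma\le1+Td^3/F^2\le2$.

We have $\mu_t-\mu_0=\Sigma_t\sum_{s\le t}x_s\epsilon_s$ and $\|\Sigma_t-\Sigma_0\|\le d^5T/F^2$. Summing over the insertion rounds $i$,

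$$\Big\|\mu_t-\mu_0-F^{-1}\sum_i\epsilon_i(q_i,Hq_i,0)\Big\|\le2d^3T/F^2.$$

Let $Z=\sum_i\epsilon_i\,p^\top Hq_i$, an integer with $|Z|\le Tm^2$. Since $\|y\|\le\sqrt d$,

$$\big|F\langle y,\mu_t\rangle-(Z-j-\tfrac12)\big|<\tfrac12.$$

Each test therefore reveals whether $Z>j$. Binary search finds $Z$ in $O(\log(dT))$ rounds. Searching before and after inserting $q$ reveals $p^\top Hq$.

Given an OuMv instance of size $n$, take $m=\lceil n^{1/\nu}\rceil$, so that $T=\Theta(n)$. Partition its matrix into $m\times m$ blocks. Each block answers all $n$ queries in $O(\log n)$ runs. The total failure probability is $o(1)$, and the cost is

$$\tilde O\big((n/m)^2(Td^{2-\varepsilon}+Td+m^{2.373})\big)=n^{3-\Omega(1)}.$$

This contradicts the OMv conjecture. □
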